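# Size Transferability of Stretched Graph Convolutional Networks on Arbitrary Graphs: The Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Stretching gives graph convolutional networks (GCNs) a nonzero limit on sparse graphs by dividing the adjacency matrix by the square root of twice the number of edges. Existing transfer bounds for these networks assume that both graphs come from one regular generalized graphon. We ask how well an *arbitrary* graph can be replaced by a simple graph on $n$ nodes, when each graph is stretched by its own edge count. The optimal worst-case root-mean-square transfer error is $\Theta((\log n)^{-7/6})$, uniformly over the size, sparsity and degrees of the target. Induced subgraphs admit no vanishing guarantee. If isolated edges may be added to an induced subgraph, the optimal error is $\Theta((\log n)^{-1/2})$. The upper bounds localize the stretched operator along the logarithmic degree axis. The main lower bound rests on an entropy estimate for approximate singular vectors of 0/1 matrices.

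## 1. Introduction

Size transfer replaces a large target graph by a small graph on which the same network behaves similarly. Shu et al. (2026) study it for generalized graphon convolutional networks (GWCNs). On a graph with $e(G)$ edges, such a network uses the operator $A_G/\sqrt{2e(G)}$. Their bound assumes a rapidly decreasing Lipschitz graphon, and its constants depend on that graphon and on the truncation length.

The operator, however, is defined for every graph with an edge, and it always has Frobenius norm one. This suggests a question that involves no generative model:

> Does every graph have a small replacement for stretched GCNs, and how small can it be?

Two features of stretching make this difficult. A complete bipartite block contributes the same eigenvalues however unbalanced its sides are, so arbitrarily distant degree scales can matter at once. Moreover, the normalization acts as an edge budget: each extra edge in the replacement weakens all the others.

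Our contributions are the following.

- We show that every graph has a replacement with error $\varepsilon$ and $\exp(O(\varepsilon^{-6/7}))$ nodes. The sampling probabilities use only degrees and a prescribed distribution on the nodes.
- We prove a matching lower bound against all simple replacement graphs, including synthetic ones.
- We show that induced subgraphs can fail at every fixed size. After padding with isolated edges, the optimal size is $\exp(\Theta(\varepsilon^{-2}))$.

*Table 1. Transfer guarantees for stretched GCNs. The last three rows use Definition 3.2.*

| Work | Target | Replacement | Error |
|---|---|---|---|
| Shu et al. (2026) | sample of a regular graphon | another sample | model-dependent upper bound |
| This work | arbitrary | induced subgraph | at least $1/100$ in the worst case |
| This work | arbitrary | padded induced subgraph | $\Theta((\log n)^{-1/2})$ |
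| This work | arbitrary | any simple graph | $\Theta((\log n)^{-7/6})$ |

## 2. Related Work

**Transfer in Dense Graphs.** Ruiz et al. (2020) prove transferability through classical graphons. Levie (2023) gives a sampling lemma for arbitrary graphon-signals in cut distance. Both divide the adjacency matrix by the number of nodes, which sends sparse graphs to zero.

**Transfer in Sparse Graphs.** Stretching is due to Borgs et al. (2018), whose compactness theorem requires uniformly regular tails. Ji et al. (2024) develop the associated signal processing, and Shu et al. (2026) extend it to networks. Amran et al. (2026) obtain compactness for operators with uniformly bounded row sums. That condition fails for stretched stars. We know of no earlier rate for stretched GCNs that is uniform over all graphs.

**Sampling with Edge Weights.** FastGCN and GraphSAINT use importance sampling (Chen et al., 2018; Zeng et al., 2020). Reweighted principal submatrices also approximate eigenvalues to within $\varepsilon\|A\|_F$ (Bhattacharjee et al., 2021), and dimension $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ is optimal (Menand et al., 2026). These matrices are not stretched adjacency matrices of simple graphs. Our bound on $Z^-$ below is a form of the entry-zeroing estimate in the last two works.

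**Borrowed Techniques.** Our degree envelope is modeled on frequency envelopes (Tao, 2001). The overlapping windows combine shifting (Baker, 1994) with the quadratic partitions of unity used in IMS localization (Cycon et al., 1987). Commuting an activation with a map between graphs is used in coarsening (Joly & Keriven, 2024). Entropy formulas for exact Perron vectors go back to Parry (1964); see also Chao & Yu (2024). Our lower bound needs a version for approximate vectors.

## 3. The Downsampling Model

Graphs are finite and simple, and have at least one edge. Norms are Euclidean or operator norms unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between lines.

For a target $G$ with node set $V$ and degrees $d_v$, put
$$m=2e(G),\qquad T=T_G=A_G/\sqrt m,\qquad \pi_v=d_v/m.$$
Then
$$\|T\|\le\|T\|_F=1,\qquad (Tx)_v^2\le\pi_v\|x\|^2. \tag{1}$$
The stretched graphon gives each node an interval of length $m^{-1/2}$, so $T$ is its integral operator on step signals.

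### 3.1. Samplers

Stretched graphons cannot be approximated uniformly in operator norm by those of small graphs. Consider a star with $N$ leaves and the normalized indicator of its hub. The star maps this function to one of norm $1/\sqrt2$. Any $n$-node graph maps it to one of norm at most $\sqrt n(2N)^{-1/4}$. We therefore allow node features to be rescaled.

**Definition 3.1** (Sampler). A sampler for $G$ is a random graph $H$ with node set $U$, together with a random map $\psi:U\to V$ and random weights $w_u\ge0$. Signals are transferred by
$$(Rx)_u=w_u x_{\psi(u)}.$$
The *size* of the sampler is $\mathbb E|U|$. It is *induced* if $H$ is an induced subgraph of $G$ and $\psi$ is the inclusion. It is *padded* if $H$ is such a subgraph together with isolated edges whose endpoints have weight zero.

These maps $R$ are exactly the linear maps that commute with ReLU. The weights act only on signals. The operator on $H$ is always $T_H=A_H/\sqrt{2e(H)}$.

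### 3.2. Transfer Error

Let $\zeta$ be a probability vector on $V$. It specifies where the features and labels have their mass.

**Definition 3.2** (Transfer error). A sampler has error at most $\varepsilon$ for $(G,\zeta)$ if

- **(T1)** $\mathbb E\|Rx\|^2=\|x\|^2$ for all $x$;
- **(T2)** $\mathbb E\|T_HRx-RTx\|^2\le\varepsilon^2\|x\|^2$ for all $x$;
- **(T3)** $\mathbb E(\|Rx\|-\|x\|)^2\le\varepsilon^2$ whenever $x_v^2\le\zeta_v$ for all $v$.

Let $\mathcal E(n)$ be the supremum over $(G,\zeta)$ of the infimal error among samplers of size at most $n$. Define $\mathcal E_{\rm pad}(n)$ and $\mathcal E_{\rm ind}(n)$ by restricting to padded and induced samplers.

## 4. Stretched Graph Convolutional Networks

Let $\Phi(T,x)$ be a network with fixed parameters $\mathcal H=(\omega^l_{ff'r})$, one input channel, one output channel, and layers
$$x^l_f=\sigma\Big(\sum_{f'}\sum_r\omega^l_{ff'r}T^r x^{l-1}_{f'}\Big),$$
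where the sums are finite. This is the GWCN of Shu et al. on the stretched graphon of a graph. We make one assumption.

**AS1.** The activation is 1-Lipschitz and satisfies $\sigma(tz)=t\sigma(z)$ for $t\ge0$, as ReLU and leaky ReLU do.

**Proposition 4.1** (Transfer of outputs and losses). *Let $x$ and $y$ be unit vectors of features and labels, and let $\zeta_v=(x_v^2+y_v^2+\pi_v)/3$. Under AS1, a sampler with error at most $\varepsilon$ satisfies*
$$\mathbb E\|\Phi(T_H,Rx)-R\Phi(T,x)\|^2\le C(\mathcal H)\varepsilon^2,$$
$$\mathbb E\big(\|\Phi(T_H,Rx)-Ry\|-\|\Phi(T,x)-y\|\big)^2\le C(\mathcal H)\varepsilon^2,$$
*where $C(\mathcal H)$ depends only on the network (proof in Appendix A).*

Conversely, (T2) is output transfer for $Tx=\mathrm{ReLU}(Tx)-\mathrm{ReLU}(-Tx)$, and (T3) is loss transfer for the zero network.

## 5. Main Result

We state the theorem first and then the two lemmas on which it rests.

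### 5.1. Optimal Transferability

**Theorem 5.1** (Optimal transfer error). *For all sufficiently large $n$,*
$$c(\log n)^{-7/6}\le\mathcal E(n)\le C(\log n)^{-7/6},$$
$$c(\log n)^{-1/2}\le\mathcal E_{\rm pad}(n)\le C(\log n)^{-1/2},$$
$$\mathcal E_{\rm ind}(n)\ge1/100$$
*(upper bounds in Appendix C, lower bounds in Appendix D).*

The logarithms come from requiring a stretched simple graph. For comparison, take $\zeta>0$, keep nodes independently with probabilities $p_v=\min\{1,n(\pi_v+\zeta_v)/2\}$, and set $w_v=p_v^{-1/2}$. If $T_H$ is replaced by the weighted matrix $(T_{uv}/\sqrt{p_up_v})$, the left side of (T2) becomes
$$\sum_v(p_v^{-1}-1)\pi_vx_v^2\le2\|x\|^2/n.$$
No simple graph of polynomial size can match this standard estimator in the worst case.

### 5.2. Localization of Degree Scales

Assume that $G$ has no isolated nodes. Fix $\tau>0$ and masses $q_v\ge\pi_v$ with $\sum_vq_v\le2$. Define the scale of a node and an envelope of the scale distribution by
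$$s_v=\ln\frac{q_v\sqrt m}{\tau},\qquad g(s)=\frac18\sum_vq_v\big(e^{-|s-s_v|/2}+e^{-|s+s_v|/2}\big).$$
The function $g$ is even, $\ln g$ is $\frac12$-Lipschitz, and $\int_0^\infty g\le1$. Put
$$\gamma=\max\{g,\tau^2\},\qquad h(s)=\int_0^s\frac g\gamma,\qquad\varphi(s)=s-h(s).$$
Both $h$ and $\varphi$ are odd, nondecreasing and 1-Lipschitz, and $h(\infty)\le\tau^{-2}$. The function $\varphi$ increases only at scales where $g<\tau^2$.

Write $\gamma_v,h_v,\varphi_v$ for the values at $s_v$. Set $a_v=\sqrt{q_v/\gamma_v}$ and $\Delta_{uv}=\varphi_u+\varphi_v$, and define
$$Z^-_{uv}=T_{uv}|\Delta_{uv}|\,\mathbf 1_{\Delta_{uv}<0},\qquad Z^+_{uv}=T_{uv}e^{\Delta_{uv}/2}\,\mathbf 1_{\Delta_{uv}>0},\qquad Z=Z^-+Z^+.$$

**Lemma 5.2** (Scale localization). *The following hold with absolute constants (proof in Appendix B).*

*(a) For every real $t$, $\sum_{v:\,t\le h_v\le t+1}a_v^2\le C$.*

*(b) $\|Z\|\le C\tau$, and $\sum_v(Z^+_{uv})^2\le C_1\tau^2a_u^2$ for every $u$.*

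*(c) If $t_v\in[0,1]$ and $1-t_v\le\alpha\gamma_v^{-1/2}$ for all $v$, then $D=\operatorname{diag}(\sqrt{t_v})$ satisfies $\|DTD-T\|\le C\alpha$.*

Part (b) says that the operator mainly couples nodes with opposite values of $\varphi$. Part (c) bounds the effect of thinning the nodes.

### 5.3. Entropy of Approximate Singular Vectors

For a unit vector $f$, let $\operatorname{Ent}(f)=-\sum_uf_u^2\ln f_u^2$.

**Lemma 5.3** (Entropy estimate). *Let $B$ be a 0/1 matrix with at most $N$ rows and at most $N$ columns. Let $f,f'$ be nonnegative unit vectors, $\mu>0$ and $\eta\le1/2$. Suppose that*
$$\|Bf'/\mu-f\|\le\eta,\qquad\|B^\top f/\mu-f'\|\le\eta,\qquad\|B/\mu-ff'^\top\|_F^2\le\delta.$$
*Then*
$$\big|\operatorname{Ent}(f)+\operatorname{Ent}(f')-\ln\mu^2\big|\le17\big(\eta+\delta+\eta\sqrt\delta\,\ln N\big)$$
*(proof in Appendix D.1).*

The dimension enters only through the product $\eta\sqrt\delta\ln N$. This is what gives the sharp exponent.

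## 6. Extremal Graphs

Each lower bound uses a different family.

**The alternating path $P_k$.** Take independent sets $V_0,\dots,V_{2k}$ with $|V_{2j}|=4^j$ and $|V_{2j+1}|=4^{k-j}$. Join consecutive sets completely.

**The chain graph $Q_k$.** Take independent sets $X_i,Y_j$ for $1\le i,j\le k$, with $|X_i|=129^i$ and $|Y_j|=129^{k-j}$. Join $X_i$ completely to $Y_j$ when $i\le j$.

**The cone.** Join one new node to every node of a cubic graph of large girth.

The alternating path gives an informal explanation of the exponent. Let $L\asymp\log n$, and take $k$ to be a large constant times $L$. Each link has norm about $L^{-1/2}$, and the path must be cut to fit into $n$ nodes. A randomly placed cut, blended over $\ell$ links, causes error about $1/(L\sqrt\ell)$. It also duplicates a fraction $\ell/L$ of the edges. Thinning at error $\varepsilon$ frees a fraction $\varepsilon\sqrt L$ of the edges. These effects balance at $\ell=L^{1/3}$ and $\varepsilon=L^{-7/6}$.

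## 7. Conclusion

Stretched GCNs with homogeneous activations transfer from graphs of bounded size to every target, without a graphon model or smooth signals. For the root-mean-square error of Definition 3.2, the necessary and sufficient size is $\exp(\Theta(\varepsilon^{-6/7}))$. Padded induced subgraphs need $\exp(\Theta(\varepsilon^{-2}))$ nodes, and unpadded ones have no uniform guarantee.

## A. Transfer of Outputs and Losses: Proof

Write $\|\cdot\|_*=(\mathbb E\|\cdot\|^2)^{1/2}$. Let $z$ be a deterministic signal on $G$ and $\tilde z$ a random signal on $H$. Since $\|T_H\|\le1$, condition (T2) gives
$$\|T_H\tilde z-RTz\|_*\le\|\tilde z-Rz\|_*+\varepsilon\|z\|.$$
By AS1, $\|\sigma(\tilde z)-R\sigma(z)\|_*\le\|\tilde z-Rz\|_*$. Linear combinations commute with $R$, and every intermediate signal on $G$ is deterministic with norm at most $C(\mathcal H)$. Induction over the operations of the network proves the first bound.

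The same induction and (1) give $|\Phi(T,x)_v|\le C(\mathcal H)(|x_v|+\sqrt{\pi_v})$. Hence $z=\Phi(T,x)-y$ satisfies $z_v^2\le C(\mathcal H)\zeta_v$. Apply (T3) to a multiple of $z$, and combine it with the first bound by the triangle inequality. ∎

## B. Localization of Degree Scales: Proof

The function $\ln\gamma$ is $\frac12$-Lipschitz. Its derivative vanishes almost everywhere on $\{g\le\tau^2\}$, and $h'=1$ elsewhere. Therefore
$$|\ln\gamma(s)-\ln\gamma(s')|\le\tfrac12|h(s)-h(s')|. \tag{2}$$

**Part (a).** For $s\in[s_v,s_v+1]$ we have $a_v^2\le e\,q_ve^{-|s-s_v|/2}/\gamma(s)$. If $h_v\in[t,t+1]$, this interval lies in $h^{-1}([t,t+2])$. Integrating and summing gives
$$\sum_{v:\,t\le h_v\le t+1}a_v^2\le8e\int_{h^{-1}([t,t+2])}h'\le16e.$$
Consequently,
$$\sum_va_v^2e^{-|h_v-t|/4}\le C\qquad\text{for all }t. \tag{3}$$
The Schur test states that a symmetric nonnegative matrix $K$ has norm at most $C$ if $Ka\le Ca$ for some positive vector $a$. By (3), both matrices
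$$K^\pm_{uv}=a_ua_ve^{-|h_u\pm h_v|/4}$$
have norm at most $C$.

**Part (b).** Note that $\Delta_{uv}=\varphi(s_u)-\varphi(-s_v)$.

If $\Delta_{uv}<0$, then $s_u+s_v\le\Delta_{uv}$. Since $\sqrt{d_ud_v}\le\tau\sqrt m\,e^{(s_u+s_v)/2}$,
$$Z^-_{uv}\le\tau|\Delta_{uv}|e^{\Delta_{uv}/2}\frac{(A_G)_{uv}}{\sqrt{d_ud_v}}\le\tau\frac{(A_G)_{uv}}{\sqrt{d_ud_v}}.$$
The degree-normalized adjacency matrix has norm one, so $\|Z^-\|\le\tau$.

If $\Delta_{uv}>0$, then $\varphi'>0$ at some point between $-s_v$ and $s_u$. At that point $\gamma=\tau^2$. Applying (2) on both sides of it gives $\gamma_u\gamma_v\le\tau^4e^{(h_u+h_v)/2}$, where $h_u+h_v\ge0$. Hence
$$Z^+_{uv}\le\frac{e^{\Delta_{uv}/2}}{\sqrt m}=\frac{\sqrt{q_uq_v}}{\tau}e^{-(h_u+h_v)/2}\le\tau K^+_{uv}.$$
This bounds $\|Z^+\|$. The row bound follows from (3).

**Part (c).** Counting common neighbors gives
$$(T^2)_{uv}\le\min\{q_u,q_v\}=\sqrt{q_uq_v}\,e^{-|s_u-s_v|/2}.$$
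With $\Gamma=\operatorname{diag}(\gamma_v^{-1/2})$, it follows that $0\le\Gamma T^2\Gamma\le K^-$ entrywise. Thus $\|\Gamma T\|\le C$, and
$$\|DTD-T\|\le2\|(I-D)T\|\le2\alpha\|\Gamma T\|\le C\alpha.\qquad∎$$

## C. Upper Bounds: Proof

Let $n$ be large and set
$$\lambda^2=2\lfloor n/10\rfloor,\qquad L=\tfrac15\ln\lambda.$$
Averaging $\zeta$ with the uniform distribution costs a factor $\sqrt2$ in (T3), so we assume $\zeta>0$. We will prove that
$$\operatorname{Var}\|Rx\|^2\le CL^{-3}\|x\|^2\qquad\text{whenever }x_v^2\le\zeta_v\text{ for all }v. \tag{4}$$
Together with (T1), this gives (T3) with error $CL^{-3/2}$, because $|r-r'|\le|r^2-r'^2|/r'$ for $r\ge0$ and $r'>0$.

Keep each isolated node independently with probability $p_v=\min\{1,\lambda\zeta_v\}$ and weight $p_v^{-1/2}$. These nodes respect (T1) and contribute nothing to (T2). They add at most $\lambda$ to the size and at most $\|x\|^2/\lambda$ to the variance in (4). From now on, $V$ consists of the non-isolated nodes, so $|V|\le m$.

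If $m\le\lambda^2$, keep all of $V$ with weight one. Otherwise put
$$b=\ln(\sqrt m/\lambda)>0,\qquad[t]=\max\{-b,\min\{b,t\}\}.$$
Apply Section 5.2 with $q_v=\pi_v+L^{-2}\zeta_v$ and a value of $\tau$ such that
$$L^{-1}\le\tau\le L^{-1/2},\qquad h(\infty)\le L. \tag{5}$$
The value $\tau=L^{-1/2}$ always qualifies. Let $V_*=\{v:q_v>L^{-5}\}$. The scales of these nodes lie in an interval $I_*$ of length $\ln(2L^5)$.

### C.1. Sampling from a Cover

A *cover* consists of the following data.

- A graph on a finite set $\Omega$, possibly without edges, with adjacency matrix $\tilde A$.
- A map $\psi:\Omega\to V$ that is at most two-to-one and sends the neighbors of each $i$ injectively to neighbors of $\psi(i)$.
- Numbers $\chi_i\ge0$ with $\sum_{i:\psi(i)=v}\chi_i^2=1$ for each $v$.
- Numbers $\theta_i$ with $|\theta_i-s_{\psi(i)}|\le3L$.
- Numbers $t_v\in[c_0,1]$ that equal one on $V_*$, where $c_0=\min\{1/2,1/(1+C_1)\}$.

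Define
$$p_i=t_{\psi(i)}e^{[\theta_i]-b},\qquad(Jx)_i=\chi_ix_{\psi(i)},\qquad B_{ii'}=\tilde A_{ii'}\sqrt{p_ip_{i'}}/\lambda.$$
The map $J$ is an isometry. Keep each $i$ independently with probability $p_i$, give it weight $\chi_i/\sqrt{p_i}$, and take the induced graph. If it has fewer than $\lambda^2/2$ edges, add isolated edges of weight zero until it has that many. Call the result $H$.

**Lemma C.1.** *Suppose $\|B\|_F^2\le1+\beta$ with $0\le\beta\le1$. The sampler has size at most $4\lambda^2$, satisfies (T1) and (4), and obeys*
$$\mathbb E\|T_HRx-RTx\|^2\le C\|BJx-JTx\|^2+C(\beta^2+L^{-5})\|x\|^2.$$

The total size, including isolated nodes, is therefore at most $5\lambda^2\le n$.

*Proof.* Condition (T1) is immediate. Write $v=\psi(i)$. Since $e^{s_v-b}=\lambda q_v/\tau$, $\lambda=e^{5L}$ and $1\le1/\tau\le e^L$,
$$t_v\min\{1,e^{2L}q_v\}\le p_i\le\lambda^2/m+e^{9L}q_v. \tag{6}$$
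Thus $\sum_ip_i\le2(\lambda^2+2e^{9L})\le3\lambda^2$. Padding adds at most $\lambda^2$ nodes.

Put $\bar d_i=\sum_{i'\sim i}p_{i'}$. By (6), $\bar d_i\le\lambda^2(q_v+2e^{-L})$, and $p_i=1$ whenever $v\in V_*$. Hence
$$p_i<1\quad\Longrightarrow\quad q_v\le CL^{-5}p_i\ \text{ and }\ \bar d_i\le CL^{-5}\lambda^2. \tag{7}$$

*Norms.* We have $\operatorname{Var}\|Rx\|^2=\sum_i(p_i^{-1}-1)(Jx)_i^4$. Now (7) and $\zeta_v\le L^2q_v$ give (4). In the same way, $\Pi=\|R\sqrt\pi\|^2$ has mean one and variance at most $CL^{-5}$.

*Aggregation.* Whether $i$ is kept is independent of which of its neighbors are kept. Splitting each coordinate into mean and variance gives
$$\mathbb E\|\lambda^{-1}A_HRx-RTx\|^2=\|BJx-JTx\|^2+\lambda^{-2}\sum_i(1-p_i)\bar d_i(Jx)_i^2. \tag{8}$$
By (7), the last term is at most $CL^{-5}\|x\|^2$.

*Normalization.* Let $\lambda^2Y/2$ be the number of edges before padding. Then $\mathbb EY=\lambda^{-2}\sum_ip_i\bar d_i=\|B\|_F^2$. For a function $F$ of independent Bernoulli variables $\xi_i$, the Efron–Stein inequality reads
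$$\operatorname{Var}F\le\sum_ip_i(1-p_i)\,\mathbb E\big(F|_{\xi_i=1}-F|_{\xi_i=0}\big)^2.$$
Together with (7), it yields
$$\operatorname{Var}Y\le4\lambda^{-4}\sum_ip_i(1-p_i)(\bar d_i+\bar d_i^{\,2})\le CL^{-5}.$$
We have $T_H=\kappa A_H/\lambda$, where $\kappa=\max\{1,Y\}^{-1/2}$ and $0\le1-\kappa\le\min\{1,(Y-1)_+\}$. By (1),
$$\|T_HRx-RTx\|\le\|\lambda^{-1}A_HRx-RTx\|+(1-\kappa)\sqrt\Pi\,\|x\|.$$
Finally, $\Pi\le2+(\Pi-1)^2$, so
$$\mathbb E(1-\kappa)^2\Pi\le2\,\mathbb E(Y-1)_+^2+\operatorname{Var}\Pi\le C(\beta^2+L^{-5}).$$
Combining this with (8) proves the lemma. ∎

### C.2. Padded Induced Subgraphs

Take $\tau=L^{-1/2}$. Use $G$ itself as the cover, with $\chi_v=1$ and $\theta_v=\varphi_v$. For $v\notin V_*$, set
$$t_v=(1+C_1\tau^2/\gamma_v)^{-1}.$$
These data form a cover, because $|\theta_v-s_v|=|h_v|\le L$ and $\gamma_v\ge\tau^2$. With $D=\operatorname{diag}(\sqrt{t_v})$,
$$B=DB^0D,\qquad B^0_{uv}=T_{uv}e^{([\varphi_u]+[\varphi_v])/2}.$$
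Clipping is odd, nondecreasing and 1-Lipschitz, so $[\varphi_u]+[\varphi_v]$ lies between $0$ and $\Delta_{uv}$. Hence $|B^0-T|\le Z$ entrywise. Also $1-t_v\le C_1\tau\gamma_v^{-1/2}$. Lemma 5.2(b,c) gives $\|B-T\|\le C\tau$.

For the edge budget, use $(B^0_{uv})^2\le T_{uv}^2+(Z^+_{uv})^2$ and Lemma 5.2(a,b):
$$\|B\|_F^2\le\sum_ut_u(q_u+C_1\tau^2a_u^2)\le\sum_uq_u+C_1\tau^2\sum_{u\in V_*}a_u^2\le1+L^{-2}+C\frac{\ln L}{L}.$$
Lemma C.1 now gives $\mathcal E_{\rm pad}(n)\le CL^{-1/2}$. ∎

### C.3. Arbitrary Simple Graphs

Put $\varepsilon=L^{-7/6}$. The quantity $h(\infty)=\int_0^\infty\min\{1,g/\tau^2\}$ is continuous in $\tau$, by dominated convergence. Choose the smallest $\tau$ satisfying (5). Then either $\tau=1/L$ or $h(\infty)=L$.

**Step 1: thinning frees edges.** For $v\notin V_*$, set $t_v=1-\varepsilon\gamma_v^{-1/2}$. This is at least $1-L^{-1/6}\ge1/2$. With $D=\operatorname{diag}(\sqrt{t_v})$, Lemma 5.2(c) gives
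$$\|DTD-T\|\le C\varepsilon. \tag{9}$$
We claim that
$$h(\infty)=L\quad\Longrightarrow\quad\sum_vq_v(1-t_v)\ge\varepsilon\tau L/2. \tag{10}$$
Split $g=g_*+g_\circ$ according to whether $v\in V_*$. We have $g_*(s)\le e^{-\operatorname{dist}(s,\,I_*\cup-I_*)/2}$, so
$$\int_0^\infty g_*/\gamma\le\int_0^\infty\min\{1,L^2g_*\}\le C\ln L\le L/2.$$
Since $\gamma$ is even and $\gamma(s)^{-1/2}\le\gamma_v^{-1/2}e^{|s-s_v|/4}$,
$$\frac L2\le\int_0^\infty\frac{g_\circ}{\gamma}\le\frac1\tau\int_0^\infty\frac{g_\circ}{\sqrt\gamma}\le\frac1{8\tau}\sum_{v\notin V_*}\frac{q_v}{\sqrt{\gamma_v}}\int_{\mathbb R}e^{-|s|/4}\,ds=\frac1\tau\sum_{v\notin V_*}\frac{q_v}{\sqrt{\gamma_v}}.$$
This proves (10).

**Step 2: overlapping windows.** Let $\ell=\varepsilon\tau L^2/4$, so that $\ell\le L^{1/3}/4$. Draw $z$ uniformly from $[L/2,3L/2]$, and put $z_j=z+(j-1)L$ for $j\ge1$.

Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell^2$. Define a continuous curve of unit vectors $\chi(r)$, $r\ge0$, as follows. It equals $\mathbf e_0$ on $[0,z_1]$. On each transition interval $[z_j,z_j+\ell]$, it moves at constant speed along the quarter circle from $\mathbf e_{j-1}$ to $\mathbf e_j$. It is constant between transitions.

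A fixed point lies in a transition with probability at most $\ell/L$, and the speed there is at most $2/\ell$. Cauchy–Schwarz gives
$$\mathbb E_z\|\chi(r)-\chi(r')\|^2\le\frac{4|r-r'|^2}{\ell L}. \tag{11}$$

Define
$$\Omega=\{(v,j):\chi_j(|\varphi_v|)>0\},\qquad\psi(v,j)=v,\qquad\chi_{(v,j)}=\chi_j(|\varphi_v|).$$
Join $(u,j)$ to $(v,j)$ if $uv$ is an edge of $G$ and either $j=0$ or $\varphi_u\varphi_v<0$. Set $\theta_{(v,0)}=0$, and $\theta_{(v,j)}=\operatorname{sign}(\varphi_v)z_j$ for $j\ge1$. Then
$$|\theta_{(v,j)}-s_v|\le3L/2+\ell+|h_v|\le3L,$$
so these data form a cover for every $z$. The values of $\theta$ at the two ends of an edge sum to zero. Hence
$$B=\tilde D\tilde T\tilde D,\qquad\tilde T=\tilde A/\sqrt m,\qquad\tilde D=\operatorname{diag}\big(\sqrt{t_{\psi(i)}}\big).$$

**Step 3: the bias.** The coordinates of $\tilde TJx-JTx$ over a node $u$ form the vector $\sum_vT_{uv}x_v\,\nu_{uv}$, where
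$$(\nu_{uv})_j=\mathbf 1\{j=0\text{ or }\varphi_u\varphi_v<0\}\,\chi_j(|\varphi_v|)-\chi_j(|\varphi_u|)\qquad\text{for }(u,j)\in\Omega.$$
We claim that $\mathbb E_z\|\nu_{uv}\|^2\le16\Delta_{uv}^2/(\ell L)$.

- If $\varphi_u\varphi_v<0$, then $\big||\varphi_u|-|\varphi_v|\big|=|\Delta_{uv}|$, and (11) applies.
- Otherwise $|\Delta_{uv}|=|\varphi_u|+|\varphi_v|$. If this is at most $L/2$, then $\nu_{uv}=0$. If it is larger, then $\|\nu_{uv}\|\le2\le4|\Delta_{uv}|/L$.

Since $t\le e^{t/2}$, we have $T_{uv}|\Delta_{uv}|\le Z_{uv}$. Minkowski's inequality and Lemma 5.2(b) give
$$\mathbb E_z\|\tilde TJx-JTx\|^2\le\frac{16}{\ell L}\big\|Z|x|\big\|^2\le\frac{C\tau}{\varepsilon L^3}\|x\|^2\le C\varepsilon^2\|x\|^2.$$
The last step uses $\tau L^{-3}\le L^{-7/2}=\varepsilon^3$. Since $\tilde DJ=JD$,
$$BJ-JT=\tilde D(\tilde TJ-JT)D+J(DTD-T).$$
The matrix $D$ does not depend on $z$, so (9) yields
$$\mathbb E_z\|BJx-JTx\|^2\le C\varepsilon^2\|x\|^2. \tag{12}$$

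**Step 4: the edge budget.** Let $O(z)$ be the $\pi$-mass of the nodes with two copies in $\Omega$. Its mean is at most $\ell/L$. Condition $z$ on the event
$$O(z)\le2\ell/L=\varepsilon\tau L/2.$$
This event has probability at least $1/2$, so (12) remains true with twice the constant. On this event,
$$\|B\|_F^2\le\sum_vt_vq_v+O(z)\le1+L^{-2}-\sum_vq_v(1-t_v)+\frac{\varepsilon\tau L}{2}\le1+\varepsilon.$$
The last inequality is immediate if $\tau=1/L$, and follows from (10) otherwise.

Apply Lemma C.1 with $\beta=\varepsilon$ for each such $z$, and average. The conditional mean of $\|Rx\|^2$ is always $\|x\|^2$, so (T1) and (4) survive the averaging. Thus $\mathcal E(n)\le CL^{-7/6}$. ∎

## D. Lower Bounds: Proof

### D.1. Proof of Lemma 5.3

Draw $u$ and $v$ independently, with probabilities $f_u^2$ and $f_v'^2$. Define
$$X_1=-\ln f_u^2,\qquad X_2=-\ln f_v'^2,\qquad Y=X_1+X_2-\ln\mu^2,\qquad\rho=\frac{B_{uv}}{\mu f_uf'_v}.$$
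We must bound $|\mathbb EY|$. The hypotheses give
$$\mathbb E(\rho-1)^2\le\delta,\qquad\|\mathbb E[\rho\mid u]-1\|_{L^2}\le\eta,\qquad\|\mathbb E[\rho\mid v]-1\|_{L^2}\le\eta.$$
In particular, $|\mathbb E\rho-1|\le\eta$.

Because $B$ has 0/1 entries, $\rho\in\{0,e^{Y/2}\}$, and therefore $\rho Y=2\rho\ln\rho$. The inequalities
$$\rho-1\le\rho\ln\rho\le(\rho-1)+(\rho-1)^2$$
give $|\mathbb E\rho Y|\le2(\eta+\delta)$. Since $X_1$ depends only on $u$ and $X_2$ only on $v$,
$$|\operatorname{Cov}(\rho,Y)|\le\eta(\operatorname{sd}X_1+\operatorname{sd}X_2)\le\sqrt2\,\eta\operatorname{sd}Y.$$
Using $\mathbb E\rho\ge1/2$, we obtain
$$|\mathbb EY|\le4(\eta+\delta)+2\sqrt2\,\eta\operatorname{sd}Y. \tag{13}$$

It remains to bound $\operatorname{sd}Y$. If $|Y|>1$, then $|\rho-1|>1/3$. Hence $\mathbb P(|Y|>1)\le9\delta$. Let $S=\min\{X_1+X_2,\,2\ln N\}$. Two independent copies of $S$ differ by more than $2$ with probability at most $18\delta$, and they never differ by more than $2\ln N$. Therefore
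$$\operatorname{Var}S\le2+36\delta\ln^2N.$$
Also $\mathbb P(X_i>\ln N+t)\le e^{-t}$ for $t\ge0$, so $\|X_1+X_2-S\|_{L^2}\le2\sqrt2$. It follows that
$$\operatorname{sd}Y\le3\sqrt2+6\sqrt\delta\ln N.$$
Substituting into (13) proves the lemma. ∎

### D.2. Arbitrary Simple Graphs

Let $N=4n$, $k=\lceil\ln N\rceil$ and $G=P_k$. Then $m=10k4^k$. The vectors $x_i=\mathbf 1_{V_i}/\sqrt{|V_i|}$ satisfy
$$Tx_i=M_{i-1}x_{i-1}+M_ix_{i+1},$$
with out-of-range terms omitted. For $0\le i<2k$, we have $M_i^2=1/(10k)$ if $i$ is even and $M_i^2=4/(10k)$ if $i$ is odd. In particular, $\sum_iM_i^2=1/2$. Let $\zeta$ spread mass $1/(2k+1)$ uniformly over each $V_i$.

Suppose a sampler of size at most $n$ has error at most $\varepsilon=c_2k^{-7/6}$. We derive a contradiction when the absolute constant $c_2$ is small. The constants $C$ below do not depend on $c_2$.

**Step 1: fixing an outcome.** Put $F_i=Rx_i$ and $r_i=\|T_HF_i-RTx_i\|$. By (T2), (T3) and three applications of Markov's inequality, some outcome satisfies
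$$|U|\le N,\qquad\sum_ir_i^2\le12k\varepsilon^2,\qquad\sum_i(\|F_i\|-1)^2\le36k^2\varepsilon^2.$$
Fix this outcome. For small $c_2$, every $\|F_i\|$ is at least $1/2$. The unit vectors $f_i=F_i/\|F_i\|$ are nonnegative and are supported on the disjoint sets $U_i=\psi^{-1}(V_i)$.

**Step 2: approximate singular vectors.** Let $B_i$ be the $U_i\times U_{i+1}$ block of $A_H$. Put
$$\mu_i=M_i\sqrt{2e(H)},\qquad\eta_i=4(r_i+r_{i+1})/M_i.$$
Restricting the residuals to $U_i$ and $U_{i+1}$ gives
$$\|B_iF_{i+1}/\mu_i-F_i\|\le\eta_i/4,\qquad\|B_i^\top F_i/\mu_i-F_{i+1}\|\le\eta_i/4.$$
Evaluating $F_i^\top B_iF_{i+1}/\mu_i$ with each of these shows that $\big|\|F_i\|-\|F_{i+1}\|\big|\le\eta_i/4$. Hence
$$\|B_if_{i+1}/\mu_i-f_i\|\le\eta_i,\qquad\|B_i^\top f_i/\mu_i-f_{i+1}\|\le\eta_i.$$
Moreover,
$$\sum_i\eta_i^2\le Ck^2\varepsilon^2=Cc_2^2k^{-1/3},\qquad\sum_i\eta_i\le Cc_2k^{1/3}. \tag{14}$$
For small $c_2$, every $\eta_i$ is therefore at most $1/2$.

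**Step 3: the edge budget.** Let $\delta_i=\|B_i/\mu_i-f_if_{i+1}^\top\|_F^2$. Expanding the square gives
$$\mu_i^2\delta_i\le\|B_i\|_F^2-\mu_i^2+2\mu_i^2\eta_i.$$
The blocks use disjoint sets of edges, so $\sum_i\|B_i\|_F^2\le e(H)=\sum_i\mu_i^2$. The numbers $\mu_i^2$ differ by a factor of at most four. Thus
$$\sum_i\delta_i\le8\sum_i\eta_i\le Cc_2k^{1/3}. \tag{15}$$

**Step 4: entropy growth.** By (14), (15) and Cauchy–Schwarz, $\sum_i\eta_i\sqrt{\delta_i}\le Cc_2^{3/2}$. For small $c_2$, Lemma 5.3 gives
$$\sum_{i=0}^{2k-1}\big|\operatorname{Ent}(f_i)+\operatorname{Ent}(f_{i+1})-\ln\mu_i^2\big|\le Cc_2k^{1/3}+Cc_2^{3/2}k\le k/4.$$
Take the alternating sum and use $\mu_{2j+1}^2=4\mu_{2j}^2$. This yields
$$\operatorname{Ent}(f_{2k})-\operatorname{Ent}(f_0)\ge k\ln4-k/4>k\ge\ln N.$$
Both entropies lie in $[0,\ln N]$, which is a contradiction. Hence $\mathcal E(n)\ge c_2k^{-7/6}$. This argument did not use (T1). ∎

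### D.3. Padded Induced Subgraphs

Let $k=\lceil2\log_2n\rceil+3$ and $G=Q_k$. Let $x_i$ and $y_j$ be the normalized indicators of $X_i$ and $Y_j$. Let $\zeta$ spread mass $1/k$ uniformly over each $Y_j$. With $\alpha^2=129^k/m\ge1/(3k)$,
$$Tx_i=\alpha(y_i+y_i'),\qquad y_i'=\sum_{j>i}129^{(i-j)/2}y_j,\qquad\|y_i'\|^2\le1/128.$$
Suppose a padded sampler has error at most $\varepsilon=(600k)^{-1/2}$. Call $i$ *good* if
$$\|T_HRx_i-RTx_i\|\le\alpha/8,\qquad\|Ry_i\|\ge1/2,\qquad\|Ry_i'\|\le1/4.$$
By (T2), (T3) and (T1) respectively, these conditions fail with probabilities at most $192k\varepsilon^2$, $4k\varepsilon^2$ and $1/8$. The number $K$ of good indices therefore has mean at least $k/2$.

Let $n_j$ be the number of retained nodes of $Y_j$. Because the subgraph is induced, $T_HRx_i$ takes a single value $\kappa_i\ge0$ on the retained nodes of $Y_i\cup\dots\cup Y_k$. For good $i$,
$$\kappa_i\sqrt{n_i}\ge3\alpha/8\ge\kappa_i\Big(\sum_{j>i}n_j\Big)^{1/2}.$$
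Thus $n_i\ge\max\{1,\sum_{j>i}n_j\}$ for each good $i$, and so $|U|\ge2^{K-1}$. Jensen's inequality gives $\mathbb E|U|\ge2^{k/2-1}>n$. Hence $\mathcal E_{\rm pad}(n)\ge(600k)^{-1/2}$. ∎

The same proof applies if $\sqrt{2e(H)}$ is replaced by any other positive scalar.

### D.4. Induced Subgraphs

Cubic graphs of arbitrarily large girth exist (Erdős & Sachs, 1963). Let $G$ be the cone over one with girth greater than $2n$. Let $x$ be the indicator of the apex and $y$ the normalized indicator of the other nodes. Then $Tx=y/\sqrt5$. Put $\zeta_v=(x_v^2+y_v^2)/2$.

Consider an induced sampler of size at most $n$ and error at most $\varepsilon$. With probability at least $1/2$, it has $|U|\le2n$. On that event, the $N'$ retained nodes other than the apex induce a forest, so $e(H)\le2N'$. Consequently $\|T_HRx\|\ge\|Rx\|/2$. This also holds when the apex is absent, since then $Rx=0$. On the same event, therefore,
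$$\frac12-\frac1{\sqrt5}\le\|T_HRx-RTx\|+\frac12\big|\|Rx\|-1\big|+\frac1{\sqrt5}\big|\|Ry\|-1\big|.$$
By (T2) and (T3), the right side has root mean square at most $3\varepsilon$. Hence
$$\varepsilon\ge\frac{1/2-1/\sqrt5}{3\sqrt2}>\frac1{100}.$$
This completes the proof of Theorem 5.1. ∎
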